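\documentclass{article}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newenvironment{proof}{\par\noindent{\bf Proof:}}{\hfill$\blacksquare$\par\medskip}
\newcommand{\E}{\mathbb{E}}

\title{Small Stable Sets for Multilateral Contracts\\ with Coherent Choice Functions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study finite markets in which a contract needs the signatures of at most $k$ agents.
The only assumption on preferences is that every agent's choice function is coherent, i.e., path independent.
An {\em agreement} is a set of contracts that no signatory wants to reduce.
A {\em stable set} is one that cannot be enlarged with the consent of all the signatories concerned.
Outside two-sided markets there may be no set that is both.
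We prove two bounds on how large a stable set has to be, neither of which depends on the number of agents or of contracts.
First, if no agent ever chooses more than $r$ contracts, there is a stable set in which every agent signs at most
$18k^3r(\log^*(kr)+4)$ contracts.
Given $r$, a randomized algorithm that only evaluates the choice functions finds such a set in expected polynomial time.
Secondly, for any nonnegative weights on the contracts, there exists a stable set that weighs at most
$C_k=O(2^kk^4\log 2k)$ times as much as the heaviest agreement.
This constant is optimal up to a factor polynomial in $k$.
It follows that there are a lottery over stable sets and a lottery over agreements such that no contract is more than $C_k$ times as likely in the first as in the second.
\end{abstract}

\section{Introduction} \label{sec:intro}
The existence theory of stable matching is mostly a theory of markets with two sides.
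We recall here the results on which this paper builds and those with which it should be compared.

Gale and Shapley~\cite{GS} proved that a marriage market always has a stable matching.
The work of Roth~\cite{Roth}, Blair~\cite{Blair}, Fleiner~\cite{Fleiner} and Hatfield and Milgrom~\cite{HM}
extended this to agents who choose among sets of contracts and regard them as substitutes.
Lehmann~\cite{Lehmann} presents the theory in terms of two parties with coherent choice functions on an unstructured set of contracts.
He separates the solution concept into two halves: agreements, which are closed under taking subsets, and stable sets, which are closed under taking supersets.
With two parties the two families intersect, and deferred acceptance finds a common member in polynomial time.

In general the two families do not intersect.
Gale and Shapley's roommates example and Alkan's three-sided example~\cite{Alkan} show this for agents who want a single contract.
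One may restore existence by changing the assumptions on preferences, as Rostek and Yoder~\cite{RY} do with complementary contracts.
One may also relax the solution concept.
Aharoni and Fleiner~\cite{AF} derived fractional stable matchings in hypergraphs from Scarf's lemma.
Nguyen and Vohra~\cite{NV}, for markets with couples, and Cs\'aji~\cite{Csaji}, for hypergraphs, rounded such fractional solutions to matchings that are stable after a small change of the capacities.
In these results an agent with several positions fills a quota along a linear order, so that feasibility is expressed by linear inequalities.
Danilov and Karzanov~\cite{DK} considered path independent choice functions on a hypergraph and proved the existence of systems of contracts satisfying a weaker condition, metastability.

A parallel line of research belongs to graph theory.
Sands, Sauer and Woodrow~\cite{SSW} proved that a union of two transitive digraphs has an independent dominating set.
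They asked whether a union of $k$ of them is dominated by boundedly many independent sets.
In our language there are $k$ agents, each choosing the maximal elements of an order; independent sets are agreements and dominating sets are stable sets.
Bousquet, Lochet and Thomass\'e~\cite{BLT} gave a positive answer when the independence number $\alpha$ is bounded.
For $\alpha=1$ their dominating set has size $O(k^{k+2}\log 2k)$, and Colinot and Newman~\cite{CN} obtain $O(2^kk^2)$.
For an arbitrary digraph on $v$ vertices, Harutyunyan, Le, Newman and Thomass\'e~\cite{HLNT} bound the fractional domination number by $2\alpha$ and the domination number by $O(\alpha\log v)$.
All these results concern binary relations: whatever is rejected is rejected because of a single better alternative.

\section{About this paper} \label{sec:this}
\subsection{Goals and summary}
Our goal is to find out how much of the theorem of~\cite{Lehmann} survives when the two sides are given up and coherence alone is kept.
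The number of agents is arbitrary, any group of at most $k$ of them may share any number of contracts, and no law of aggregate demand is assumed.
The set of all contracts is stable, so the question is whether some stable set is nearly as small as an agreement.
We answer it in two senses.
\begin{enumerate}
\item If no agent ever chooses more than $r$ contracts, then an agreement gives at most $r$ contracts to each agent.
Theorem~\ref{the:load} provides, in expected polynomial time, a stable set that gives at most $18k^3r(\log^*(kr)+4)$ contracts to each agent.
\item Theorem~\ref{the:weight} shows that, for any nonnegative weights, the lightest stable set is at most $C_k$ times as heavy as the heaviest agreement.
Together with Appendix~\ref{app:lower} it determines the best constant to be $2^{k+O(\log k)}$.
\end{enumerate}

The sets we obtain are exactly stable, but they are not in general agreements.
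The first bound is in terms of the largest capacity in the market, and we do not know whether its factor $\log^*$ is needed.
For quotas filled along linear orders the existence results of~\cite{Csaji} are sharper; the point here is that every coherent choice function is allowed.
The second result comes with no efficient algorithm.

Both proofs use an idea of~\cite{BLT}.
Suppose that a random set is likely to make an agent reject $x$, and that each contract of this random set is in turn likely to be rejected by the same agent because of a second random set.
Then enough samples of the second set dispose of all such contracts $x$ at once.
Applied directly to choice functions, this loses a logarithmic factor, since many contracts together may be needed to reject $x$.
The first proof lowers the logarithm to $\log^*$ by a hierarchy of levels, and arranges matters so that the agents can draw their samples independently of each other.
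The second removes the logarithm by means of a zero-sum game between heavy agreements.

\subsection{Plan of this paper}
Section~\ref{sec:choice} recalls coherent choice functions.
Section~\ref{sec:problem} describes multilateral markets, their agreements and their stable sets.
Section~\ref{sec:algorithm} presents the algorithm and Section~\ref{sec:properties} proves its properties.
Section~\ref{sec:weights}, which does not depend on Sections~\ref{sec:algorithm} and~\ref{sec:properties}, treats weighted contracts.
Section~\ref{sec:open} lists open problems and Section~\ref{sec:conclusion} concludes.
Two appendices contain examples that show the limits of the results.

\section{Coherent choice functions} \label{sec:choice}
\subsection{Definition}
We write $A+x$ for $A\cup\{x\}$ and $A-x$ for $A-\{x\}$. The terminology is that of~\cite{Lehmann}.
\begin{definition}
A function $f$ from the subsets of a finite set to its subsets is {\em coherent} iff it satisfies:
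\begin{itemize}
\item {\bf (Contraction)} $f(A)\subseteq A$,
\item {\bf (Irrelevance of rejected contracts)} $f(A-x)\subseteq f(A)$ for $x\in A-f(A)$,
\item {\bf (Substitutes)} $B\cap f(A)\subseteq f(B)$ for $B\subseteq A$.
\end{itemize}
Its {\em capacity} is the largest size of a set $f(A)$.
\end{definition}
These conditions imply $f(A-x)=f(A)$ for $x\in A-f(A)$.
They also imply Plott's Path Independence, $f(A\cup B)=f(f(A)\cup B)$; see~\cite{Plott} or~\cite[Section~8.1.1]{Lehmann}.

\subsection{Examples}
An agent who takes the $r$ best available contracts in a linear order is coherent, with capacity at most $r$.
So is a firm with $r$ departments, each of which names its favorite available contract.
This firm may sign fewer contracts when more are offered, since one new contract may please all the departments.
An agent who takes the maximal elements of a partial order is coherent, and its capacity is the width of the order.
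Finally, if contracts are distinct points of a Euclidean space, the choice of the vertices of the convex hull is coherent.
Here a contract is never rejected because of a single rival.

\section{The multilateral agreement problem} \label{sec:problem}
\subsection{Definition}
\begin{definition}
A {\em $k$-market} consists of a finite set $X$ of contracts and a set of $n$ agents.
Every contract has at least one and at most $k$ {\em signatories}.
Agent $i$ has a coherent choice function $f_i$ on the set $X_i$ of the contracts of which it is a signatory.
\end{definition}
For $A\subseteq X$ we write $f_i(A)$ for $f_i(A\cap X_i)$, and we put
\[
I_i(A)=\{x\in X_i \mid x\in A \mbox{ or } x\notin f_i(A+x)\}.
\]
These are the contracts that bring nothing new to agent $i$ when it holds $A$.
The following properties are known, see~\cite{Koshevoy} and~\cite[Section~8.1.3]{Lehmann}. We include the short proof.

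\begin{lemma} \label{le:closure}
For any agent $i$ and any $A,B\subseteq X$:
\begin{enumerate}
\item $A\cap X_i\subseteq I_i(A)=I_i(A\cap X_i)$,
\item if $B\cap X_i\subseteq I_i(A)$ then $I_i(B)\subseteq I_i(A)$; in particular $I_i$ is monotone,
\item $I_i(f_i(A))=I_i(A)$.
\end{enumerate}
\end{lemma}
\begin{proof}
The first item is clear, so assume $A,B\subseteq X_i$ and drop the index.
For $x\in X_i$ we have $x\in I(A)$ iff $f(A+x)=f(A)$.
With Path Independence this gives the third item.
If $B\subseteq I(A)$, adding the elements of $B$ one at a time gives $f(A\cup B)=f(A)$.
For $x\in I(B)$, then,
\[
f(A+x)=f((A\cup B)+x)=f(A\cup f(B+x))=f(A\cup f(B))=f(A).
\]
\end{proof}

\subsection{Agreements and stable sets}
\begin{definition}
A set $A\subseteq X$ is an {\em agreement} iff $f_i(A)=A\cap X_i$ for every $i$.
A set $S\subseteq X$ is a {\em stable set} iff there is no nonempty $B\subseteq X-S$ such that $B\cap X_i\subseteq f_i(S\cup B)$ for every $i$.
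\end{definition}
With two agents who sign every contract, these are the definitions of~\cite{Lehmann}.

\begin{lemma} \label{le:char}
A set $A$ is an agreement iff $x\notin\bigcup_i I_i(A-x)$ for every $x\in A$.
A set $S$ is stable iff $\bigcup_i I_i(S)=X$.
\end{lemma}
\begin{proof}
The first claim restates the definition.
If $x$ is in no $I_i(S)$, then $B=\{x\}$ shows that $S$ is not stable.
If $x\in B\subseteq X-S$ and $x\in I_i(S)$, then $x\notin f_i(S\cup B)$ by Substitutes.
\end{proof}

\subsection{Stable sets as solutions}
A stable set $S$ may contain contracts that some signatory would like to drop.
It may be implemented by giving each agent additional positions, reserved for the contracts of $S$.
Formally, put $f'_i(A)=f_i(A)\cup(A\cap S\cap X_i)$.
One checks directly that $f'_i$ is coherent and that $S$ is both an agreement and a stable set for the functions $f'_i$.
The capacity of agent $i$ grows by at most $|S\cap X_i|$. We call this number the {\em load} of $S$ on $i$.

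One may always assume that each contract of $S$ is wanted by at least one signatory.
Indeed, by Lemma~\ref{le:closure}, the subset $\bigcup_i f_i(S)$ is still stable, and every agent makes the same choice from it as from $S$.

\section{An algorithm for stable sets of small load} \label{sec:algorithm}
\subsection{The algorithm}
The algorithm is given a $k$-market and an integer $r\geq1$ that bounds all the capacities.
Let $m_0=1$ and $m_{\ell+1}=2^{m_\ell}$. As usual, $\log^*z$ is the least $\ell$ such that $m_\ell\geq z$.
Let $L$ be the least integer, at least $2$, such that
\begin{equation} \label{eq:L}
m_{L-1}\geq 2k^2Lr .
\end{equation}
Put $M=2n^2$, and call $\pi_\ell=(3/4)^\ell$ the {\em price} of level $\ell$.

\paragraph{First phase: levels.}
Every contract $x$ has a {\em level} $\lambda_i(x)$ at each of its signatories $i$, initially $0$.
It is {\em settled} once one of its levels equals $L$.
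As long as there are unsettled contracts, the algorithm performs a {\em stage}.
At the start of a stage every agent has {\em burden} zero. The stage consists of $M$ {\em rounds}, each of which proceeds as follows.
\begin{enumerate}
\item The agents are ordered by their burdens, largest first, with ties broken arbitrarily.
Every unsettled contract is {\em allotted}, for this round, to its first signatory.
\item For every $\ell<L$, agent $i$ applies $f_i$ to the set of contracts allotted to it that have $\lambda_i(x)=\ell$.
The result is its {\em pick} at level $\ell$.
\item Each contract of a pick at level $\ell$ adds $\pi_\ell$ to the burden of each of its signatories.
\end{enumerate}
At the end of the stage, for every unsettled $x$, choose one signatory $i$ to which $x$ was allotted in at least $M/k$ rounds, and increase $\lambda_i(x)$ by one.

From now on $\lambda_i(x)$ denotes the final level.
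Put $F_i=\{x\in X_i\mid\lambda_i(x)=L\}$. These sets cover $X$.
Let $Q_{i,\ell}$ be the following random set: choose one round uniformly in each stage, and take the union of the picks of agent $i$ at level $\ell$ in the chosen rounds.

\paragraph{Second phase: bundles.}
Agent $i$ draws a {\em bundle} as follows.
For $\ell=0,\ldots,L-2$ let $U_\ell$ be the union of $km_\ell$ samples of $Q_{i,\ell}$, all samples being independent. The bundle is
\begin{equation} \label{eq:bundle}
B_i=f_i(U_0\cup\cdots\cup U_{L-2}).
\end{equation}
It is {\em good} iff $F_i\subseteq I_i(B_i)$.
Each agent draws bundles until it has $M$ good ones, $B_{i,1},\ldots,B_{i,M}$.
The phase is repeated from scratch until, for every agent $j$,
\begin{equation} \label{eq:test}
\frac1M\sum_{i}\sum_{t=1}^{M}|B_{i,t}\cap X_j|\leq 16k^3Lr+r .
\end{equation}

\paragraph{Third phase: selection.}
One good bundle is selected for each agent by the procedure of Lemma~\ref{le:round} below.
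The output $S$ is the union of the selected bundles.

\subsection{A special case: two signatories}
If every contract has exactly two signatories, a standard doubling argument does better.
Put a copy of each agent on each of two sides, and replace each contract by two, one for each way of placing its signatories on opposite sides.
A stable agreement of this two-sided market projects to a stable set of load at most $2r$.
The argument has no counterpart for three signatories, and the algorithm above is meant for $k\geq3$.

\subsection{Computational complexity} \label{sec:complexity}
We may assume $k\leq n$ and $r\leq|X|$. The evaluation of a choice function counts as one step.
\begin{lemma} \label{le:L}
We have $3\leq L\leq\log^*(kr)+4$ and $m_{L-2}<2k^2Lr$. There are at most $kL$ stages.
\end{lemma}
\begin{proof}
Let $h=\log^*(kr)$ and $u=m_h$, so that $u\geq kr$ and $u\geq h+1$.
Then $m_{h+3}=2^{2^{2^u}}\geq2u^2(u+3)\geq2k^2r(h+4)$, and so $L\leq h+4$.
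Inequality~(\ref{eq:L}) fails for $L=2$, and the bound on $m_{L-2}$ follows from the minimality of $L$.
Each stage increases the sum of the levels of every unsettled contract, and this sum is at most $k(L-1)$ as long as the contract is unsettled.
\end{proof}
The first phase therefore takes polynomial time.
So does drawing a bundle, and so does testing whether it is good, which needs at most $|X|$ evaluations.
We shall see that a bundle is good with probability at least $1/2$, that the test~(\ref{eq:test}) is passed with probability at least $1/2$, and that the third phase takes polynomial time.

\section{Properties of the algorithm} \label{sec:properties}
In a single round the picks dispose of all the unsettled contracts, but they may put an enormous load on one agent.
Section~\ref{sec:first} shows that on average they do not.
Section~\ref{sec:second} shows that each agent can dispose of the fixed set $F_i$ by a random bundle that uses no contract much more often than the picks do.
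Since the sets $F_i$ are fixed, good bundles of different agents can be combined freely.
Section~\ref{sec:third} uses this freedom to turn the bound on average loads into a bound on actual loads.

\subsection{Properties of the first phase} \label{sec:first}
The next proof is the potential argument of Blackwell~\cite{Blackwell}.
\begin{lemma} \label{le:burden}
At the end of a stage every burden is at most $8krM$.
\end{lemma}
\begin{proof}
Put $\beta=4kr$. Let $b_j$ be the burden of agent $j$ after $t$ rounds, let $y_j=\max(b_j-t\beta,0)$, and let $s_j$ be the burden added to $j$ in the next round.
A pick has at most $r$ contracts and $\sum_\ell\pi_\ell\leq4$.
Hence the picks of any one agent $i$ create a total burden of at most $\beta$.
This burden falls on $i$ and on agents that come after $i$, that is, on agents $j$ with $y_j\leq y_i$. Therefore
\[
\sum_j s_j\leq n\beta, \qquad \sum_j y_js_j\leq\beta\sum_j y_j .
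\]
The new value of $y_j$ is at most $|y_j+s_j-\beta|$. So the round increases $\sum_jy_j^2$ by at most
\[
2\sum_jy_j(s_j-\beta)+\sum_j(s_j^2+\beta^2)\leq(n^2+n)\beta^2\leq M\beta^2 .
\]
After $M$ rounds $y_j\leq M\beta$, and thus $b_j\leq2M\beta$.
\end{proof}

\begin{lemma} \label{le:Q}
For all agents $i,j$ and all $\ell<L$:
\begin{enumerate}
\item \label{Q1} $Q_{i,\ell}$ has at most $kLr$ elements, and each of them satisfies $\lambda_i(x)\geq\ell$,
\item \label{Q2} if $\lambda_i(x)>\ell$ then $\Pr[x\in I_i(Q_{i,\ell})]\geq1/k$,
\item \label{Q3} $\sum_{i'}\sum_{\ell'<L}\pi_{\ell'}\,\E|Q_{i',\ell'}\cap X_j|\leq8k^2Lr$.
\end{enumerate}
\end{lemma}
\begin{proof}
The first item holds because there are at most $kL$ stages and levels never decrease.
For the second, consider the stage at the end of which the level of $x$ at $i$ went from $\ell$ to $\ell+1$.
In at least $M/k$ of its rounds $x$ belonged to the set from which $i$ made its pick $P$ at level $\ell$.
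In these rounds $x\in I_i(P)$, by Lemma~\ref{le:closure}, and we conclude by the monotonicity of $I_i$.
For the third item, each stage contributes at most the final burden of $j$ in that stage divided by $M$. Apply Lemma~\ref{le:burden}.
\end{proof}

\subsection{Properties of the bundles} \label{sec:second}
Fix an agent $i$ and let $B_i$ be drawn as in~(\ref{eq:bundle}).
By item~\ref{Q2} of Lemma~\ref{le:Q}, for $\ell\leq L-2$ and any $x$ with $\lambda_i(x)>\ell$,
\begin{equation} \label{eq:miss}
\Pr[x\notin I_i(U_\ell)]\leq(1-1/k)^{km_\ell}\leq e^{-m_\ell}.
\end{equation}
The number of samples grows like a tower with the level.
The next lemma shows that this costs nothing: almost everything sampled at one level is rejected because of the samples of the previous level.

\begin{lemma} \label{le:marginal}
For every $x$, $\ \Pr[x\in B_i]\leq k\sum_{\ell\leq L-2}\pi_\ell\Pr[x\in Q_{i,\ell}]$.
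\end{lemma}
\begin{proof}
Suppose $x\in B_i$ and let $\ell$ be the least index with $x\in U_\ell$.
The case $\ell=0$ has probability at most $k\Pr[x\in Q_{i,0}]$.
If $\ell\geq1$, then $x\notin U_{\ell-1}$, and $x\in f_i(U_{\ell-1}+x)$ by Substitutes. Hence $x\notin I_i(U_{\ell-1})$.
Also $\lambda_i(x)\geq\ell$, by item~\ref{Q1} of Lemma~\ref{le:Q}.
The sets $U_\ell$ and $U_{\ell-1}$ are independent, so by~(\ref{eq:miss}) this case has probability at most
\[
km_\ell\Pr[x\in Q_{i,\ell}]\;e^{-m_{\ell-1}}=k\,(2/e)^{m_{\ell-1}}\Pr[x\in Q_{i,\ell}].
\]
Since $2/e<3/4$ and $m_{\ell-1}\geq\ell$, we have $(2/e)^{m_{\ell-1}}\leq\pi_\ell$.
\end{proof}

The set $F_i$ may be arbitrarily large, so a union bound over its elements is useless.
We use instead the random set $Q_{i,L-1}$, which the algorithm never samples, as a test.

\begin{lemma} \label{le:good}
The bundle $B_i$ is good with probability at least $1/2$.
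\end{lemma}
\begin{proof}
Let $Q$ be a sample of $Q_{i,L-1}$, independent of the sets $U_\ell$.
It has at most $kLr$ elements, all of level greater than $L-2$ at $i$.
By Lemma~\ref{le:closure}, $I_i(U_{L-2})\subseteq I_i(B_i)$. So, by~(\ref{eq:miss}) and~(\ref{eq:L}),
\[
\Pr[Q\not\subseteq I_i(B_i)]\leq kLr\,e^{-m_{L-2}}\leq\frac{kLr}{m_{L-1}}\leq\frac1{2k}.
\]
Now fix a value of $B_i$ that is not good, and let $x\in F_i-I_i(B_i)$.
With probability at least $1/k$ we have $x\in I_i(Q)$, and then $Q\not\subseteq I_i(B_i)$ by the second item of Lemma~\ref{le:closure}.
Hence $\frac1k\Pr[B_i\mbox{ is not good}]\leq\frac1{2k}$.
\end{proof}

\begin{lemma} \label{le:test}
With probability at least $1/2$, inequality~(\ref{eq:test}) holds for all $j$.
\end{lemma}
\begin{proof}
By Lemma~\ref{le:good}, conditioning a bundle on being good at most doubles the probabilities in Lemma~\ref{le:marginal}.
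By item~\ref{Q3} of Lemma~\ref{le:Q}, the left side of~(\ref{eq:test}) has expectation at most $16k^3Lr$.
It is a sum of $nM$ independent terms lying in $[0,r/M]$, so its variance is at most $nr^2/M$.
By Chebyshev's inequality, (\ref{eq:test}) fails for a given $j$ with probability at most $n/M=1/(2n)$.
\end{proof}

\subsection{The selection} \label{sec:third}
The following is an instance of the rounding method of Beck and Fiala~\cite{BF}.
\begin{lemma} \label{le:round}
One can select, in polynomial time, an index $t(i)$ for each agent $i$ so that, for every $j$,
$\sum_i|B_{i,t(i)}\cap X_j|$ exceeds the left side of~(\ref{eq:test}) by at most $2kr$.
\end{lemma}
\begin{proof}
We maintain numbers $z_{i,t}\in[0,1]$ with $\sum_tz_{i,t}=1$ for every $i$, starting from $z_{i,t}=1/M$.
Put $\Lambda_j=\sum_{i,t}z_{i,t}|B_{i,t}\cap X_j|$.
A variable equal to $0$ or $1$ is frozen forever. Suppose that $v>0$ variables are not frozen.
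Call agent $j$ {\em active} if the sum of $|B_{i,t}\cap X_j|$ over these $v$ variables exceeds $2kr$.
Every bundle satisfies $\sum_j|B_{i,t}\cap X_j|\leq kr$, so fewer than $v/2$ agents are active.
An equation $\sum_tz_{i,t}=1$ that involves an unfrozen variable involves at least two, so there are at most $v/2$ such equations.

Keep these equations, and keep $\Lambda_j$ at its initial value for every active $j$.
These are fewer than $v$ equations, and the current point satisfies them.
Move to a vertex of the polytope that they define in $[0,1]^v$. At least one more variable is frozen.
After at most $nM$ such steps all the variables are frozen, and they define the selection.
An agent that is not active never becomes active again, and from that moment on $\Lambda_j$ changes by at most $2kr$ in total.
\end{proof}

We can now gather the results.
\begin{theorem} \label{the:load}
Every $k$-market in which all capacities are at most $r$, where $r\geq1$, has a stable set $S$ such that
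\[
|S\cap X_j|\leq18\,k^3\,r\,(\log^*(kr)+4)\qquad\mbox{for every agent } j.
\]
Given $r$ and access to the choice functions, the algorithm of Section~\ref{sec:algorithm} always returns such a set, in expected time polynomial in $n$ and $|X|$.
\end{theorem}
\begin{proof}
The output contains a good bundle of each agent, so $F_i\subseteq I_i(S)$ for every $i$.
The sets $F_i$ cover $X$, and $S$ is stable by Lemma~\ref{le:char}.
By~(\ref{eq:test}) and Lemma~\ref{le:round}, each load is at most $16k^3Lr+r+2kr\leq18k^3Lr$, and Lemma~\ref{le:L} bounds $L$.
The running time follows from Section~\ref{sec:complexity} and Lemmas~\ref{le:good}, \ref{le:test} and~\ref{le:round}.
\end{proof}

\begin{corollary} \label{co:union}
Under the same assumptions, some stable set is the union of at most $18k^4r(\log^*(kr)+4)$ agreements.
\end{corollary}
\begin{proof}
Discard the contracts of $\bigcup_iI_i(\emptyset)$ and apply Theorem~\ref{the:load} to the remaining ones.
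By Lemma~\ref{le:char} the resulting set is stable in the original market.
If its largest load is $\Delta$, it can be colored greedily with $k\Delta$ colors so that contracts with a common signatory have different colors.
Each color class gives every agent at most one contract, which that agent accepts on its own, and so it is an agreement.
\end{proof}
Given $k$ partial orders on a finite set, regard each connected component of each order as an agent.
Corollary~\ref{co:union} then gives a positive answer to the question of~\cite{SSW} whenever these components have bounded width, however large the independence number is.

\section{Contracts with weights} \label{sec:weights}
The capacity of an agent takes no account of its partners: it may want many contracts of which they would never grant more than a few.
We now compare stable sets directly with agreements.
Give each contract a weight $w(x)$, for example the amount of money it moves, and put $w(A)=\sum_{x\in A}w(x)$.
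Until Section~\ref{sec:wresult} the set $X$, the number $k$ and the weights are fixed, and the weights are positive.

The plan is to sign some contracts, thereby making all the agreements among the other contracts lighter, and to iterate.
For choice functions it is not enough to delete the contracts that the signed ones cause to be rejected:
a contract may be rejected only because of the signed contracts {\em together with} other contracts of the agreement to which it belongs.
We therefore need a class of structures that is closed under conditioning, both on a fixed set and on a random set.

\subsection{Systems}
A {\em closure on} $D\subseteq Y$ is a map $c:2^Y\to2^D$ such that $T\cap D\subseteq c(T)$, and such that $T'\cap D\subseteq c(T)$ implies $c(T')\subseteq c(T)$.
Such a map is monotone and satisfies $c(T)=c(T\cap D)$.

\begin{definition}
A {\em system} consists of a set $Y\subseteq X$, of closures $c_i$ on sets $D_i\subseteq Y$, one for each agent, and of a monotone map $g:2^Y\to2^Y$ with $T\subseteq g(T)$.
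Each contract may belong to at most $k$ of the sets $D_i$.
Put $\sigma(T)=g(T)\cup\bigcup_ic_i(T)$.
\begin{itemize}
\item A set $A\subseteq Y$ is {\em independent} iff $x\notin\sigma(A-x)$ for all $x\in A$.
\item The {\em width} of the system is the largest weight of an independent set.
\item A {\em solution} is a set $S\subseteq Y$ together with a random set $R\subseteq Y$ such that every $x\in Y$ satisfies $x\in\bigcup_ic_i(S)$ or $\Pr[x\in g(R)]\geq1/2$.
\end{itemize}
\end{definition}
The map $g$ need not be a closure, and this is why only a random set is asked for in its case.
A bound on the weight of a random set will always mean a bound that holds with probability one.

\subsection{Reducing the width}
\begin{lemma} \label{le:shrink}
For any system of width at most $a$ there is a random set $J\subseteq Y$, with $w(J)\leq a$, that has the following property.
Put
\[
g^+(T)=\{x\in Y\mid\Pr[x\in g(T\cup J)]\geq1/4\}.
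\]
Let $c_i^+$ be any closures on the same sets $D_i$ such that $c_i(T)\subseteq c_i^+(T)$ for all $T$, and let
\[
F=\{x\in Y\mid x\in c_i^+(\emptyset)\mbox{ for every $i$ such that }x\in D_i\}.
\]
If $\E\,w(J-F)\leq a/8$, then the system given by $Y$, the $c_i^+$ and $g^+$ has width at most $7a/8$.
\end{lemma}
\begin{proof}
For any $J$, the map $g^+$ is monotone and $g(T)\subseteq g^+(T)$.
So the new structure is a system, and its independent sets are independent in the old one.
Call a set {\em heavy} if it is independent in the old system and weighs more than $7a/8$.
If there is no heavy set, take $J=\emptyset$. Otherwise, for heavy $A$ and $B$, define
\[
\varphi(A,B)=\min_{B'\subseteq B}\Big(w(B-B')+w\big(\{x\in A\mid x\in\sigma(B'\cup(A-x))\}\big)\Big).
\]
This number is large when $B$ damages much of $A$, and still does so after any light part of $B$ is removed.
We claim that
\begin{equation} \label{eq:hall}
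\varphi(A,B)+\varphi(B,A)\geq w(A)+w(B)-a>3a/4 .
\end{equation}
Let $B'$ and $A'$ attain the minima in $\varphi(A,B)$ and $\varphi(B,A)$, and put
\begin{align*}
A''&=\{x\in A'\mid x\notin\sigma(B'\cup(A-x))\},\\
B''&=\{x\in B'\mid x\notin\sigma(A'\cup(B-x))\}.
\end{align*}
Since $T\subseteq\sigma(T)$, the set $A''$ is disjoint from $B'$, and hence from $B''$.
Since $\sigma$ is monotone, $A''\cup B''$ is independent. Thus $w(A'')+w(B'')\leq a$.
On the other hand, each of the four sets $A-A'$, $A'-A''$, $B-B'$ and $B'-B''$ weighs at most the corresponding one of the four terms of $\varphi(A,B)+\varphi(B,A)$.
This proves~(\ref{eq:hall}).

The zero-sum game on heavy sets with payoff $\varphi(A,B)-\varphi(B,A)$ is symmetric, so its value is zero.
Let the random heavy set $J$ be an optimal strategy: $\E\,\varphi(A,J)\geq\E\,\varphi(J,A)$ for every heavy $A$. By~(\ref{eq:hall}),
\begin{equation} \label{eq:game}
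\E\,\varphi(A,J)>3a/8\qquad\mbox{for every heavy }A.
\end{equation}

Suppose that a heavy set $A$ is independent in the new system. We bound $\varphi(A,J)$ by taking $B'=J\cap F$.
For $x\in A$ and any $i$, the set $(B'\cup(A-x))\cap D_i$ is contained in $c_i^+(A-x)$. Hence
\[
c_i(B'\cup(A-x))\subseteq c_i^+(B'\cup(A-x))\subseteq c_i^+(A-x),
\]
and the last set does not contain $x$.
So $x\in\sigma(B'\cup(A-x))$ implies $x\in g(J\cup(A-x))$.
This event has probability less than $1/4$, because $x\notin g^+(A-x)$.
Therefore $\E\,\varphi(A,J)\leq\E\,w(J-F)+w(A)/4\leq3a/8$, contradicting~(\ref{eq:game}).
\end{proof}

\subsection{Every system has a light solution}
Put
\[
p=\frac1{3(k+1)},\qquad u=\lceil3(k+1)\ln8k\rceil,\qquad q=137(k+1)2^k .
\]
Let $t$ be the least positive integer for which the number $K=(k+1)(tuq+1)$ satisfies
\begin{equation} \label{eq:t}
(7/8)^t\,2^k\,K\leq1 .
\end{equation}
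Since $K\leq t\,2^{O(k)}$, we have $t=O(k)$, and so $K=O(2^kk^4\log2k)$.

\begin{lemma} \label{le:system}
Every system of width $a$ has a solution with $w(S)\leq Ka$ and $w(R)\leq Ka$.
\end{lemma}
\begin{proof}
The width takes only finitely many values, and we reason by induction on it.
If $a=0$, no singleton is independent. Then $\sigma(\emptyset)=Y$, and $S=R=\emptyset$ is a solution.

Let $a>0$. We build a set $S$ and a random set $Q$, both initially empty, in $k+1$ stages.
Call $x$ {\em finished} if $x\in\bigcup_ic_i(S)$ or $\Pr[x\in g(Q)]\geq p$.
Say that agent $i$ {\em covers} $x$ if $\Pr[x\in c_i(Q)]\geq p$; this implies $x\in D_i$.
As $S$ and $Q$ only grow, both properties persist.
Each stage will achieve the following:
\begin{itemize}
\item every unfinished contract becomes finished or is covered by a new agent,
\item the weight of $Q$ grows by at most $137\cdot2^ka$, so that $w(Q)\leq qa$ throughout,
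\item the weight of $S$ grows by at most $(tuq+1)a$.
\end{itemize}
This suffices. At most $k$ agents can cover a contract, so after $k+1$ stages all contracts are finished, and $w(S)\leq Ka$.
Let $R$ be the union of $3(k+1)$ independent samples of $Q$. Then $w(R)\leq3(k+1)qa\leq Ka$.
Moreover $\Pr[x\in g(Q)]\geq p$ implies $\Pr[x\in g(R)]\geq1-1/e>1/2$.

We now describe a stage, in four steps.

\smallskip\noindent{\em Step 1: an auxiliary system.}
Let $Y'$ be the set of unfinished contracts and $D'_i$ the set of those among them that $i$ covers.
For $V\subseteq Y$ and $T\subseteq Y'$ put
\begin{align*}
c_i^V(T)&=c_i\big(V\cup(T\cap D'_i)\big)\cap D'_i,\\
g_0(T)&=Y'\cap\Big(g(T)\cup\bigcup_i\big(c_i(T)-D'_i\big)\Big).
\end{align*}
Each $c_i^V$ is a closure on $D'_i$, and it grows with $V$.
We claim that the system given by $Y'$, the $c_i^\emptyset$ and $g_0$ has width at most $2^ka$.

Let $A$ be independent in it. Toss a fair coin for each agent.
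Keep a contract $x\in A$ if, for every $i$ with $x\in D_i$, the coin of $i$ shows heads exactly when $x\in D'_i$.
The set $A^*$ of kept contracts has expected weight at least $2^{-k}w(A)$, so it is enough to show that $A^*$ is independent in the original system.
Let $x\in A^*$. Since $x\notin g_0(A-x)$, the contract $x$ is not in $g(A^*-x)$, and it is not in $c_i(A^*-x)$ for any $i$ with $x\notin D'_i$.
If $x\in D'_i$, the coin of $i$ shows heads, so $A^*\cap D_i\subseteq D'_i$.
Then $x\in c_i(A^*-x)$ would imply $x\in c_i^\emptyset(A-x)$, which is false. The claim follows.

\smallskip\noindent{\em Step 2: reducing its width.}
Put $a_j=(7/8)^j2^ka$ and $V_0=\emptyset$.
For $j=1,\ldots,t$ we construct $V_j$ and $g_j$ so that the system given by $Y'$, the $c_i^{V_j}$ and $g_j$ has width at most $a_j$.
Apply Lemma~\ref{le:shrink} to the system of index $j-1$.
It provides a random set $J_j$ with $w(J_j)\leq a_{j-1}$, and we put $g_j=g_{j-1}^+$.

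Let $V$ be the union of $V_{j-1}$ and of $u$ independent samples of $Q$.
Let $F$ be the set of Lemma~\ref{le:shrink} for the closures $c_i^+=c_i^V$:
it consists of those $x\in Y'$ that lie in $c_i(V)$ for every $i$ covering $x$.
Each $x\in Y'$ is outside $F$ with probability at most $k(1-p)^u\leq1/8$.
By averaging, some value of $V$ satisfies $\E\,w(J_j-F)\leq a_{j-1}/8$, the expectation being over $J_j$.
Take this value as $V_j$. Lemma~\ref{le:shrink} gives the required bound on the width.
At the end, $w(V_t)\leq tuqa$.

\smallskip\noindent{\em Step 3: the induction hypothesis.}
By~(\ref{eq:t}), the system of index $t$ has width at most $a/K<a$.
It therefore has a solution $(S',R')$ with $w(S')\leq a$ and $w(R')\leq a$.
Put $R_t=R'$. For $j=t,\ldots,1$ let $R_{j-1}$ be the union of $R_j$ and of $j+9$ fresh independent samples of $J_j$. Then
\[
w(R_0)\leq a+2^ka\sum_{j\geq1}(j+9)(7/8)^{j-1}=a+136\cdot2^ka .
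\]
Replace $S$ by $S\cup V_t\cup S'$, and replace $Q$ by its union with an independent copy of $R_0$.
The two bounds on the weights hold.

\smallskip\noindent{\em Step 4: progress.}
Let $x\in Y'$. If $x\in c_i^{V_t}(S')$ for some $i$, then $x\in c_i(V_t\cup S')$ and $x$ is now finished.
Otherwise $\Pr[x\in g_t(R_t)]\geq1/2$.
Condition on a value of $R_j$ with $x\in g_j(R_j)$.
By the definition of $g_j$, a sample of $J_j$ gives $x\in g_{j-1}(R_j\cup J_j)$ with probability at least $1/4$.
So $x\notin g_{j-1}(R_{j-1})$ has conditional probability at most $(3/4)^{j+9}$.
Since $\sum_{j\geq1}(3/4)^{j+9}<1/4$, we obtain $\Pr[x\in g_0(R_0)]\geq3/8$.

The event $x\in g_0(R_0)$ is a union of at most $k+1$ events: $x\in g(R_0)$, and $x\in c_i(R_0)$ for the agents $i$ with $x\in D_i-D'_i$.
One of them has probability at least $p$.
So $x$ is now finished, or it is covered by an agent that did not cover it before.
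\end{proof}

\subsection{Stable sets and agreements have comparable weights} \label{sec:wresult}
\begin{theorem} \label{the:weight}
There is a constant $C_k=O(2^kk^4\log2k)$ such that, in every $k$-market and for all nonnegative weights $w$,
\[
\min\{w(S)\mid S\mbox{ is a stable set}\}\;\leq\;C_k\,\max\{w(A)\mid A\mbox{ is an agreement}\}.
\]
\end{theorem}
\begin{proof}
Both sides are continuous in $w$, so we may assume that the weights are positive.
By Lemma~\ref{le:closure}, taking $Y=X$, $D_i=X_i$, $c_i=I_i$ and $g(T)=T$ defines a system.
By Lemma~\ref{le:char} its independent sets are the agreements. Let $a$ be its width and $(S,R)$ the solution given by Lemma~\ref{le:system}.
The set $H=\{x\mid\Pr[x\in R]\geq1/2\}$ weighs at most $2\,\E\,w(R)\leq2Ka$.
Every contract is in some $I_i(S)$ or in $H$, so $S\cup H$ is stable. Take $C_k=3K$.
\end{proof}

With lotteries, all weights can be served at once.
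\begin{corollary} \label{co:lottery}
Every $k$-market has a random stable set $S$ and a random agreement $A$ such that $\Pr[x\in S]\leq C_k\Pr[x\in A]$ for every contract $x$.
\end{corollary}
\begin{proof}
Consider the game in which one player chooses a stable set $S$ and an agreement $A$, the other chooses a contract $x$, and the first pays $1_S(x)-C_k1_A(x)$.
By Theorem~\ref{the:weight}, against any mixed strategy $w$ of the second player the first has a reply whose expected payment is at most zero.
Conclude by the minimax theorem.
\end{proof}
The outcome $S$ is stable with certainty.
For every agent, and every nonnegative additive cost that it may attach to contracts, its expected cost under $S$ is at most $C_k$ times its expected cost under $A$.

\section{Open problems and future work} \label{sec:open}
\begin{enumerate}
\item Can the factor $\log^*(kr)$ in Theorem~\ref{the:load} be replaced by a function of $k$ alone?
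We know no lower bound that is superlinear in $r$.
\item When capacities are very unequal, can the load of each agent be bounded in terms of $k$ and of its own capacity only?
\item For fixed $k$, can one find in polynomial time a stable set and an agreement whose weights are within a constant factor, as in Theorem~\ref{the:weight}?
The game in Lemma~\ref{le:shrink} may have exponentially many strategies.
\item What can be guaranteed when the agents may misreport their choices?
\end{enumerate}

\section{Conclusion} \label{sec:conclusion}
In a two-sided market with coherent choice functions, some stable set is an agreement.
A quantitative form of this fact holds in every market with coherent choice functions and boundedly many signatories per contract.
Exact stability can be obtained, efficiently, with loads that are almost linear in the largest capacity.
It can also be obtained with a total weight within a constant factor of that of an agreement.
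In both cases the size of the market and the shape of its network play no role.

\appendix
\section{The constant of Theorem~\ref{the:weight} must be exponential} \label{app:lower}
The following example adapts the random tournaments of Erd\H{o}s~\cite{Erdos}.
\begin{example}
Let $k\geq3$ and $s=\binom{k-1}{\lfloor(k-1)/2\rfloor}$.
There is a $k$-market in which every agreement has at most one contract and every stable set has at least $s$.
Hence $C_k=\Omega(2^k/\sqrt k)$.
\end{example}
There are $k$ agents, who sign all the contracts. Each chooses the maximal elements of a partial order.
For every $P\subseteq\{1,\ldots,k-1\}$ of size $\lfloor(k-1)/2\rfloor$ take a block $Z_P$ of $b$ contracts.
Agent $k$ orders each block linearly and does not compare contracts of different blocks.
For every pair $x\in Z_P$, $y\in Z_{P'}$ with $P\neq P'$, a fair coin names a winner.
If the winner is $x$, some agent $i\in P-P'$ ranks $x$ above $y$, and symmetrically if it is $y$.
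Agent $i<k$ only ranks contracts of blocks whose index contains $i$ above contracts of blocks whose index does not, so its relation is a partial order.

Any two contracts are compared by some agent, so agreements have at most one element.
A set $S$ of fewer than $s$ contracts misses some block.
Each contract of that block wins against all of $S$ with probability at least $2^{-s}$, independently of the others, and such a contract lies in no $I_i(S)$.
The probability that some set of fewer than $s$ contracts is stable is therefore at most $(sb+1)^s(1-2^{-s})^b$, which is less than one for large $b$.

\section{Substitutes alone is not enough}
\begin{example}
Take one agent and a tournament on $X$, and let $f(A)$ be the set of those elements of $A$ that no element of $A$ beats.
\end{example}
This function satisfies Contraction and Substitutes. Its capacity is one, and agreements have at most one element.
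The stable sets are the dominating sets of the tournament, and by~\cite{Erdos} the smallest of them may be arbitrarily large.
So, without Irrelevance of rejected contracts, Theorems~\ref{the:load} and~\ref{the:weight} both fail already for $k=1$.

\end{document}
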